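\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cbest}{\mathcal{C}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Dimension-free coercivity in weighted Fock spaces]{Dimension-free
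coercivity and stable phase retrieval in weighted Fock spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that entire functions on $\C^d$ satisfy the Gaussian estimate
\[
 \norm{G-G(0)}_{L^p(\gamma)}\lesssim\inf_{c\in\R}\norm{\abs G-c}_{L^p(\gamma)},
 \qquad 0<p<\infty,
\]
with a constant that is independent of $d$, and absolute for $p\geq1$.
Bortolotto and Ramos treated $d=1$, $p=2$ and $G=F^2$. More generally, the
circle $\abs w=c$ can be replaced by a closed set exactly when that set is
porous, and the Gaussian can be replaced by any log-concave weight of finite
complex anisotropy $N$. The constant is then $O(N^{\max\{1,1/p\}})$ in every
dimension, and this rate is sharp. As a consequence, we determine the $L^p$
stability constant of Gabor phase retrieval at every generalized Gaussian, for
$0<p\leq\infty$, up to factors that are absolute when $p\geq1$.
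\end{abstract}

\maketitle

\section{Introduction}

Let $g(t)=2^{d/4}\ee^{-\pi\abs t^2}$. The Gabor transform of a signal
$f\in L^2(\R^d)$ is its short-time Fourier transform with window $g$,
\[
 V_gf(x,\omega)=\int_{\R^d}f(t)g(t-x)\ee^{-2\pi\ii t\cdot\omega}\dd t,
\]
and Gabor phase retrieval is the task of recovering $f$, modulo a unimodular
factor, from $\abs{V_gf}$. Complex analysis enters through the Bargmann
transform. Write $m$ for Lebesgue measure and
$\mathrm d\gamma=\pi^{-d}\ee^{-\abs z^2}\dd m$ for the Gaussian measure on
$\C^d$. Suitably dilated, the Bargmann transform is a unitary map $f\mapsto F$
onto the Fock space of entire functions in $L^2(\gamma)$, and
\begin{equation}\label{eq:bargmann}
 \abs{V_gf(x,-\omega)}=\abs{F(z)}\ee^{-\abs z^2/2},
 \qquad z=\sqrt\pi\,(x+\ii\omega);
\end{equation}
see \cite[Section~3.4]{Groechenig}. The signal $g$ corresponds to $F=1$.

Uniqueness follows at once from \eqref{eq:bargmann}, but stability does not. In
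infinite dimensions no Lipschitz bound can hold for all signals simultaneously
\cite{CCD,AlaifariGrohs}, so one fixes a signal and looks for a constant that
depends on it. The estimates of \cite{ADGY,GrohsRathmair,GrohsRathmair2} bound
such a constant in terms of the connectivity of the spectrogram, at the cost of
measuring the data in a Sobolev norm. Cheeger-type bounds in general reproducing
kernel Hilbert spaces are studied in \cite{FuehrGetter}.

Two recent papers obtain estimates at the Gaussian with no loss of derivatives.
Bertolini, de Dios Pont, Pineau, Ramos and Taylor
\cite[Theorems~1.3 and~1.5]{Bertolini} proved that
\begin{equation}\label{eq:bertolini}
 \inf_{\abs\lambda=1}\norm{G-\lambda}_{L^2(\gamma)}
 \leq M(d)\,\norm{\abs G-1}_{L^2(\gamma)}
\end{equation}
for all $G$ in the Fock space, along with analogues for Hermite windows and
finite Hermite expansions. Bortolotto and Ramos \cite[Theorem~1.1]{BR} gave a
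short proof, for $d=1$, of the coercivity estimate for squares
\begin{equation}\label{eq:BR}
 \norm{F^2-F(0)^2}_{L^2(\gamma)}
 \leq C\inf_{c\in\R}\norm{\abs F^2-c}_{L^2(\gamma)}.
\end{equation}
Both proofs use the exponent $2$, the rotation invariance of the weight, and
algebraic properties of the modulus. We show that none of these is needed, and
that the dimension plays no role. Two geometric conditions take their place.

The first concerns the weight. By a \emph{potential} we mean a convex function
$\varphi\in C^2(\C^d)$ that tends to $+\infty$ at infinity. We put
\[
 \norm H_{p,\varphi}:=
 \frac{\norm{H\ee^{-\varphi}}_{L^p(m)}}{\norm{\ee^{-\varphi}}_{L^p(m)}},
 \qquad 0<p\leq\infty.
\]
Let $\nabla^2\varphi(z)[\xi]$ denote the second derivative of
$t\mapsto\varphi(z+t\xi)$, $t\in\R$, at $t=0$. The \emph{complex anisotropy}
$N(\varphi)$ is the least $N\geq1$ such that
\begin{equation}\label{eq:anisotropy}
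 \nabla^2\varphi(z)[\ii\xi]\leq N^2\,\nabla^2\varphi(z)[\xi],
 \qquad z,\xi\in\C^d,
\end{equation}
and is infinite if there is no such $N$. This condition only compares directions
in the same complex line, and it is preserved by sums and by complex affine
substitutions. For example, every potential of the form
$\sum_j\abs{A_jz-a_j}^{\beta_j}$, with complex matrices $A_j$ and
$2\leq\beta_j\leq\beta$, has $N(\varphi)\leq\sqrt{\beta-1}$. We call $\varphi$
\emph{$N$-pinched} if it satisfies the stronger condition
\[
 Q(\xi)\leq\nabla^2\varphi(z)[\xi]\leq N^2Q(\xi),\qquad z,\xi\in\C^d,
\]
for some positive definite Hermitian form $Q$.

The second condition concerns the target. The quantity $\abs{\abs G-1}$ is the
distance from $G$ to the unit circle $\T$, and we allow other sets in place of
$\T$. For $0<\delta\leq1$, a nonempty closed set $K\subset\C^n$ will be called
\emph{$\delta$-porous} (along complex lines) if
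\begin{equation}\label{eq:porous}
 \max_{\zeta\in\C,\ \abs\zeta\leq1}\dist(a+\zeta b,K)\geq\delta\abs b,
 \qquad a,b\in\C^n.
\end{equation}
For $n=1$ this is porosity in the usual sense. Points, lines and circles are
$\frac12$-porous, and fractals such as the Sierpi\'nski carpet are porous as
well. Examples with $n>1$ include $\R^n$ and $\T^n$.

Set $\alpha_p:=\max\{1,1/p\}$. The following is our main result.

\begin{theorem}\label{thm:main}
Let $0<p<\infty$, let $K\subset\C^n$ be $\delta$-porous, and let $\varphi$ be a
potential on $\C^d$ with $N(\varphi)<\infty$. Then every entire map
$G\colon\C^d\to\C^n$ satisfies
\begin{equation}\label{eq:main}
 \inf_{\lambda\in K}\norm{G-\lambda}_{p,\varphi}
 \leq C(p,n,\delta)\,N(\varphi)^{\alpha_p}\,\norm{\dist(G,K)}_{p,\varphi}.
\end{equation}
If $\varphi$ is $N$-pinched, then the estimate holds for all $1\leq p\leq\infty$
with the constant $C(n,\delta)\,N$. None of these constants depends on $d$.
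\end{theorem}

No growth assumption is made on $G$. The next theorem shows that porosity is
necessary, and that $N(\varphi)^{\alpha_p}$ is the right quantity. Let
$\Cbest_p(\varphi,K)\in[0,\infty]$ be the smallest factor that can stand in
front of $\norm{\dist(G,K)}_{p,\varphi}$ in \eqref{eq:main}. We write $\sim_p$
for equality up to positive factors depending only on $p$.

\begin{theorem}\label{thm:sharp}
Let $\varphi$ be a potential on $\C^d$ and let $0<p<\infty$.
\begin{enumerate}[\upshape(a)]
\item If $K\subset\C^n$ is nonempty and closed and $\Cbest_p(\varphi,K)<\infty$,
then $K$ is $\delta$-porous for some $\delta>0$.
\item If $\varphi$ is a quadratic polynomial, then
$\Cbest_p(\varphi,\T)\sim_pN(\varphi)^{\alpha_p}$. Moreover, there is an
absolute constant $C$ such that
$N(\varphi)\leq\Cbest_r(\varphi,\T)\leq CN(\varphi)$ for all
$1\leq r\leq\infty$.
\item Whether or not $N(\varphi)$ is finite,
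\[
 \sup_{t,\eta>0,\ a\in\C^d}\Cbest_p\bigl(t\varphi+\eta\abs{z-a}^2,\T\bigr)
 \sim_pN(\varphi)^{\alpha_p}.
\]
\end{enumerate}
\end{theorem}

For the Gaussian weight and a circle we obtain the following extension of
\eqref{eq:BR}, which is the case $d=1$, $p=2$, $G=F^2$.

\begin{corollary}\label{cor:coercivity}
For $0<p<\infty$, $d\geq1$ and every entire $G\colon\C^d\to\C$,
\[
 \norm{G-G(0)}_{L^p(\gamma)}
 \leq C_p\inf_{c\in\R}\norm{\abs G-c}_{L^p(\gamma)}.
\]
Here $C_p$ depends only on $p$, and $\sup_{p\geq1}C_p<\infty$.
\end{corollary}

Other weights correspond to other signals. A \emph{generalized Gaussian} is a
signal $f$ with Bargmann transform
$F(z)=\exp(\frac12z^{\mathsf T}Az+b^{\mathsf T}z+c)$, where $A$ is a complex
symmetric matrix of operator norm $\norm A<1$. Its \emph{squeezing factor} is
\[
 N_f:=\Bigl(\frac{1+\norm A}{1-\norm A}\Bigr)^{1/2}.
\]
For instance, $f(t)=\ee^{-\pi a^2\abs t^2}$ with $a>0$ has $N_f=\max\{a,1/a\}$.

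\begin{corollary}\label{cor:gabor}
Let $f$ be a generalized Gaussian on $\R^d$, and let $C_p(f)$ be the best
constant in
\[
 \inf_{\abs\lambda=1}\norm{V_g(h-\lambda f)}_{L^p(\R^{2d})}
 \leq C_p(f)\,\norm{\abs{V_gh}-\abs{V_gf}}_{L^p(\R^{2d})},
 \qquad h\in L^2(\R^d).
\]
Then $N_f\leq C_p(f)\leq CN_f$ for $1\leq p\leq\infty$, with $C$ absolute, and
$C_p(f)\sim_pN_f^{1/p}$ for $0<p<1$.
\end{corollary}

We prove Theorem~\ref{thm:main} in three stages. On a disc, porosity lets us
bound $G'$ by an average of $\dist(G,K)$. In the plane, we read
\eqref{eq:anisotropy} as an inequality for a wave operator and deduce that the
sublevel sets of $\varphi$ have eccentricity $O(N)$, so that the local bounds
can be summed with the sharp loss. In $\C^d$, a localization lemma shows that
any counterexample would produce one on a complex line.

The last stage is inspired by Eldan's stochastic localization \cite{Eldan}, and
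especially by Klartag's use of it to decompose $\gamma$ into Gaussians on
complex affine subspaces \cite{Klartag}. We need non-Gaussian weights, and we
give a deterministic proof. Section~\ref{sec:comments} describes these and other
antecedents.

\subsection*{LLM Usage}
This note was produced by a large language model. Unlike the results of
\cite{Bertolini,BR}, its proofs have not been formalized in Lean.

\section{Main argument}\label{sec:main-argument}

Until the proof of Theorem~\ref{thm:main} is complete, $K\subset\C^n$ is
$\delta$-porous, $G$ is an entire map with values in $\C^n$, and
\[
 R:=\dist(G,K),\qquad q:=p\,\alpha_p=\max\{p,1\}.
\]
Unless we say otherwise, $0<p<\infty$ and $C$ depends only on $p$ and $\delta$.
The first four lemmas concern $d=1$, and $D(z,r)$ denotes an open disc. We begin
with the local estimate, which is the only place where porosity is used.

\begin{lemma}\label{lem:local}
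For every $z\in\C$ and $r>0$,
\[
 r\abs{G'(z)}\leq C\Bigl(\frac1{r^2}\int_{D(z,r)}R^p\dd m\Bigr)^{1/p}.
\]
For $p\geq1$, the constant can be taken to depend only on $\delta$.
\end{lemma}

\begin{proof}
We may assume that $z=0$, $r=1$ and $G'(0)\neq0$. Let $s=1+2/p$, and let $z_0$
maximize $(1-\abs z)^s\abs{G'(z)}$ over the closed unit disc. Put
$\rho=(1-\abs{z_0})/2>0$ and $b=G'(z_0)$. By maximality,
\[
 (2\rho)^s\abs b\geq\abs{G'(0)},
 \qquad\abs{G'}\leq2^s\abs b\quad\text{on }D(z_0,\rho).
\]
The Schwarz lemma gives $\abs{G'(z_0+w)-b}\leq2^{s+1}\abs b\abs w/\rho$ for
$\abs w<\rho$. With $\tau=2^{-s-4}\delta\rho$, it follows that
\[
 \abs{G(z_0+w)-G(z_0)-wb}\leq\frac{2^s\abs b\abs w^2}{\rho}
 \leq\frac{\delta\tau\abs b}4,\qquad\abs w\leq2\tau.
\]
By \eqref{eq:porous}, there is $w_0$ with $\abs{w_0}\leq\tau$ and
$\dist(G(z_0)+w_0b,K)\geq\delta\tau\abs b$. Hence $R\geq\delta\tau\abs b/2$ on
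$D(z_0+w_0,\delta\tau/4)$, and
\[
 \abs{G'(0)}^p\leq(2\rho)^{p+2}\abs b^p\leq C\int_{D(0,1)}R^p\dd m.
\]
The last assertion follows from the case $p=1$ and H\"older's inequality.
\end{proof}

Two elementary facts will help us sum this estimate. First, let $U\subset\C$ be
open, and let $\rho\colon U\to(0,\infty)$ be $\frac12$-Lipschitz with
$D(z,\rho(z))\subset U$ for all $z\in U$. Then, for measurable $H\geq0$,
\begin{equation}\label{eq:fubini}
 \int_U\frac1{\rho(z)^2}\int_{D(z,\rho(z))}H\dd m\dd m(z)\leq9\pi\int_UH\dd m.
\end{equation}
This follows from Tonelli's theorem, since $w\in D(z,\rho(z))$ implies
$\frac23\rho(w)\leq\rho(z)\leq2\rho(w)$.

Second, suppose that positive numbers $w_k$ satisfy
$w_k\leq A\vartheta^{k-j}w_j$ for $k\geq j\geq1$, where $0<\vartheta<1$. Then
all $c_k\in\C^n$ satisfy the discrete Hardy inequality
\begin{equation}\label{eq:hardy}
 \sum_{k\geq1}w_k\abs{c_k-c_1}^p
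 \leq C(p,A,\vartheta)\sum_{j\geq1}w_j\abs{c_{j+1}-c_j}^p.
\end{equation}
Indeed, the summability of $\vartheta^{l/(2p)}$, $l\geq1$, gives
$\abs{c_k-c_1}^p\leq C(p,\vartheta)\max_{j<k}\vartheta^{-(k-j)/2}
\abs{c_{j+1}-c_j}^p$. We bound the maximum by the sum, multiply by $w_k$, and
sum over $k$.

\begin{lemma}\label{lem:convex}
Let $\Omega\subset\C$ be open and convex, with
$D(z_0,r)\subset\Omega\subset D(z_0,Lr)$. Then there is $c\in\C^n$ such that
\[
 \int_\Omega\abs{G-c}^p\dd m\leq CL^q\int_\Omega R^p\dd m.
\]
\end{lemma}

\begin{proof}
Assume that $z_0=0$ and $r=1$. Let $\sigma$ be one minus the Minkowski
functional of $\Omega$. It is $1$-Lipschitz, $\Omega=\{\sigma>0\}$, and
$\sigma(s\omega)=1-s$ for $\omega\in\partial\Omega$ and $s\geq0$. For
$z\in\Omega$, put
\[
 M(z):=\sigma(z)\max_{\abs{w-z}\leq\sigma(z)/4}\abs{G'(w)}.
\]
Lemma~\ref{lem:local} gives
$M(z)^p\leq C\sigma(z)^{-2}\int_{D(z,\sigma(z)/2)}R^p\dd m$. By
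\eqref{eq:fubini},
\begin{equation}\label{eq:M}
 \int_\Omega M^p\dd m\leq C\int_\Omega R^p\dd m.
\end{equation}

We claim that if a segment $[z,w]\subset\Omega$ has length at most
$6L\min_{[z,w]}\sigma$, then
\begin{equation}\label{eq:segment}
 \abs{G(z)-G(w)}^p\leq CL^q\int_0^1M((1-t)z+tw)^p\dd t.
\end{equation}
To see this, cut the segment into $k=\lceil24L\rceil$ equal pieces. The norm
$a_i$ of the increment of $G$ over the $i$th piece is at most the minimum of $M$
on that piece. Thus
$(\sum_ia_i)^p\leq k^{q-1}\sum_ia_i^p\leq k^q\int_0^1M((1-t)z+tw)^p\dd t$.

Estimate \eqref{eq:segment} applies to all $z,w\in\Omega':=\frac34\Omega$, and
we integrate it in both variables. We take $(1-t)z+tw$ as a new variable in
place of $z$ when $t\leq\frac12$, and in place of $w$ when $t>\frac12$. The
Jacobian is at least $\frac14$ in either case, so
\[
 \int_{\Omega'}\int_{\Omega'}\abs{G(z)-G(w)}^p\dd m(z)\dd m(w)
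 \leq CL^qm(\Omega')\int_{\Omega'}M^p\dd m.
\]
Consequently, some $c=G(w)$ satisfies
\begin{equation}\label{eq:inner}
 \int_{\Omega'}\abs{G-c}^p\dd m\leq CL^q\int_\Omega M^p\dd m.
\end{equation}

To reach the boundary, fix $\omega\in\partial\Omega$ and $x\in(\frac12,1]$, and
let $s_j=1-2^{-j}x$ for $j\geq1$. Since
$s_{j+1}-s_j=\sigma(s_{j+1}\omega)$ and $\abs\omega\leq L$, estimate
\eqref{eq:segment} gives
\[
 2^{-j}\abs{G(s_{j+1}\omega)-G(s_j\omega)}^p
 \leq CL^q\int_{s_j}^{s_{j+1}}M(s\omega)^p\dd s.
\]
By \eqref{eq:hardy} with $w_j=2^{-j}$,
\[
 \sum_{j\geq1}2^{-j}\abs{G(s_j\omega)-c}^p
 \leq C\abs{G(s_1\omega)-c}^p+CL^q\int_{1/2}^1M(s\omega)^p\dd s.
\]
Integration in $x$ turns this into
\[
 \int_{1/2}^1\abs{G(s\omega)-c}^p\dd s
 \leq C\int_{1/2}^{3/4}\abs{G(s\omega)-c}^p\dd s
 +CL^q\int_{1/2}^1M(s\omega)^p\dd s.
\]
In the coordinates $z=s\omega$, $\theta=\arg\omega$, we have
$\mathrm dm=s\abs\omega^2\dd s\dd\theta$, and here $\frac12\leq s\leq1$. We
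integrate the last inequality against $\abs\omega^2\dd\theta$ and conclude with
\eqref{eq:inner} and \eqref{eq:M}.
\end{proof}

The next lemma converts the anisotropy bound into a bound on eccentricity.

\begin{lemma}\label{lem:round}
Let $\varphi$ be a potential on $\C$ with $N(\varphi)\leq N<\infty$. For every
$t>\min\varphi$, the set $\Omega=\{\varphi<t\}$ satisfies the hypothesis of
Lemma~\ref{lem:convex} with $L=6N$.
\end{lemma}

\begin{proof}
Given $z,\xi\in\C$, consider
$u(x,y)=\varphi\bigl(z+\frac{x+y}2N\xi+\frac{x-y}2\ii\xi\bigr)$. By
\eqref{eq:anisotropy},
\[
 4\,\partial_x\partial_yu=N^2\nabla^2\varphi[\xi]-\nabla^2\varphi[\ii\xi]\geq0.
\]
Integrating over $[-1,1]^2$, we find that
\[
 \varphi(z+\ii\xi)+\varphi(z-\ii\xi)\leq\varphi(z+N\xi)+\varphi(z-N\xi).
\]
Let $\ell$ be the diameter of $\overline\Omega=\{\varphi\leq t\}$, and choose
$z,\xi$ so that $z\pm N\xi$ are two points of $\overline\Omega$ at distance
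$\ell$. At least one of the points $z\pm\ii\xi$ then lies in $\overline\Omega$.
Thus $\overline\Omega$ contains a triangle of area $\ell^2/(4N)$ and perimeter
at most $3\ell$. The inradius of this triangle is at least $\ell/(6N)$.
\end{proof}

Together, these lemmas give the estimate in one variable.

\begin{lemma}\label{lem:plane}
Let $\varphi$ be a potential on $\C$ with $N(\varphi)\leq N<\infty$. There is
$c\in\C^n$ such that
\[
 \norm{G-c}_{p,\varphi}\leq B\norm R_{p,\varphi},
 \qquad B=C(p,\delta)N^{\alpha_p}.
\]
If $\varphi$ is $N$-pinched and $1\leq p<\infty$, one may take $B=C(\delta)N$.
\end{lemma}

\begin{proof}
We may assume that $\min\varphi=\varphi(0)=0$. For integers $k\geq1$, let
$\Omega_k=\{\varphi<k\}$ and $E_k=\int_{\Omega_k}R^p\dd m$.
Lemmas~\ref{lem:convex} and~\ref{lem:round} provide $c_k\in\C^n$ with
\[
 \int_{\Omega_k}\abs{G-c_k}^p\dd m\leq CN^qE_k,
 \qquad\text{and hence}\qquad
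 m(\Omega_k)\abs{c_{k+1}-c_k}^p\leq CN^qE_{k+1}.
\]
By convexity, $\Omega_k\subset(k/j)\Omega_j$ for $k\geq j$. The weights
$w_k=\ee^{-pk}m(\Omega_k)$ therefore satisfy
$w_k\leq(1+k-j)^2\ee^{-p(k-j)}w_j$, and \eqref{eq:hardy} applies. Since
$\sum_k\ee^{-pk}\mathbf 1_{\Omega_k}\sim_p\ee^{-p\varphi}$, we obtain
\begin{align*}
 \int_\C\abs{G-c_1}^p\ee^{-p\varphi}\dd m
 &\leq C\sum_{k\geq1}\ee^{-pk}\int_{\Omega_k}\abs{G-c_k}^p\dd m
   +C\sum_{k\geq1}w_k\abs{c_k-c_1}^p\\
 &\leq CN^q\sum_{k\geq1}\ee^{-pk}E_{k+1}
 \leq CN^q\int_\C R^p\ee^{-p\varphi}\dd m.
\end{align*}
This is the first assertion.

Now let $\varphi$ be $N$-pinched and $p\geq1$. For the rest of this proof, $C$
depends only on $\delta$. After a dilation,
$\abs\xi^2\leq\nabla^2\varphi[\xi]\leq N^2\abs\xi^2$. It follows that
\begin{equation}\label{eq:pinched}
 \varphi\geq\tfrac12\abs z^2,\qquad
 \partial_r\varphi\geq\sqrt{2\varphi},\qquad
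 \abs{\nabla\varphi}\leq N\sqrt{2\varphi}.
\end{equation}
The first two bounds come from integration along rays, and the third from
Taylor's formula and $\varphi(z-N^{-2}\nabla\varphi(z))\geq0$.

Put $\psi=\sqrt{1+\varphi}$ and $\rho=1/(2N\psi)$. Then $\psi$ is
$N$-Lipschitz, so $\rho$ is $\frac12$-Lipschitz and
$\abs{\varphi-\varphi(z)}\leq\frac54$ on $D(z,\rho(z))$. Lemma~\ref{lem:local}
on these discs and \eqref{eq:fubini} give
\begin{equation}\label{eq:derivative}
 I:=\norm{\psi^{-1}G'\ee^{-\varphi}}_{L^p(m)}
 \leq CN\norm{R\ee^{-\varphi}}_{L^p(m)}.
\end{equation}
The convex set $\Omega_2$ has diameter at most $4$, so
$\abs{G(z)-G(w)}^p\leq4^p\int_0^1\abs{G'((1-t)z+tw)}^p\dd t$ for
$z,w\in\Omega_2$. The averaging that led to \eqref{eq:inner} now produces $c$
with
\begin{equation}\label{eq:core}
 \norm{G-c}_{L^p(\Omega_2)}\leq16\norm{G'}_{L^p(\Omega_2)}\leq CI.
\end{equation}

Away from the origin we use the coordinates $t=\varphi(z)$ and $\theta=\arg z$.
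Then $\mathrm dm=J\dd t\dd\theta$, where $J=r\,\partial_tr$ and $r=\abs z$. Fix
$\theta$. The function $t\mapsto r$ is concave and vanishes at $0$, so
$J(t)\leq(t/s)J(s)\leq(1+t-s)J(s)$ for $t\geq s\geq1$. By \eqref{eq:pinched},
we also have $\partial_tr\leq(1+t)^{-1/2}$ for $t\geq1$. Along the ray, set
\[
 a(t)=\abs{G-c}\,\ee^{-t}J^{1/p},\qquad
 b(t)=(1+t)^{-1/2}\abs{G'}\,\ee^{-t}J^{1/p}.
\]
For $t\geq2$, apply the fundamental theorem of calculus between the levels $s_0$
and $t$, and average over $s_0\in[1,2]$. The result is
\[
 a(t)\leq\int_1^t(1+t-s)\ee^{-(t-s)}
 \bigl(a(s)\mathbf 1_{[1,2]}(s)+b(s)\bigr)\dd s.
\]
Young's inequality yields
$\norm a_{L^p(2,\infty)}\leq2\norm a_{L^p(1,2)}+2\norm b_{L^p(1,\infty)}$.
Taking the $L^p$ norm in $\theta$ and using \eqref{eq:core}, we get
$\norm{(G-c)\ee^{-\varphi}}_{L^p(m)}\leq CI$. By \eqref{eq:derivative}, this
proves the second assertion.
\end{proof}

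We turn to the reduction from $\C^d$ to $\C$, and abbreviate
$\nu(u)=\int u\dd\nu$. Let $W\in C^1(\C^d)$ be bounded below with $\ee^{-W}$
integrable, and let $\mu$ be the probability measure proportional to
$\ee^{-W}\dd m$. A \emph{complex needle} of $\mu$ is the image under
$\zeta\mapsto a+\zeta b$, for some $a,b\in\C^d$, of the probability measure on
$\C$ proportional to
\[
 \ee^{-W(a+\zeta b)-\abs\zeta^2}\dd m(\zeta).
\]
We allow $b=0$, which gives a point mass.

\begin{lemma}\label{lem:needle}
Let $u,v\colon\C^d\to\R$ be continuous, with $u$ bounded, and with $v$ bounded
below and $\mu$-integrable. If $\mu(u)>0$ and $\mu(v)<0$, then some complex
needle $\nu$ of $\mu$ satisfies $\nu(u)>0$ and $\nu(v)<0$.
\end{lemma}

\begin{proof}
Choose $\eta>0$ so small that the probability measure $\mu_\eta$ proportional to
$\ee^{-\eta\abs z^2}\mu$ satisfies $u_0:=\mu_\eta(u)>0$ and $\mu_\eta(v)<0$. Let
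$\mathcal M$ be the family of probability measures defined by
\begin{equation}\label{eq:family}
 \nu(H)=\frac{\int H(a+Sw)\,\ee^{-W(a+Sw)}\dd\gamma(w)}
 {\int\ee^{-W(a+Sw)}\dd\gamma(w)},
\end{equation}
where $a\in\C^d$ and $S$ is a Hermitian matrix with
$0\leq S\leq\eta^{-1/2}\mathrm{Id}$. Equivalently, $\nu$ is carried by a complex
affine subspace $E$ and has density proportional to $\ee^{-W(z)-Q(z-a)}$ there,
where $a\in E$ and $Q\geq\eta\abs{\,\cdot\,}^2$ is a Hermitian form on $E-a$.
The family contains $\mu_\eta$. Its members have moments of all orders, and
those with $\dim_\C E\leq1$ are complex needles.

Choose $\eps,A>0$ with $\mu_\eta(v)+2\eps\mu_\eta(\abs z^2)<0$ and
$Au_0^2+\inf v\geq0$. Define
\[
 \Psi(\nu):=\nu(v)+A(\nu(u)-u_0)^2+2\eps\,\nu(\abs z^2)-\eps\abs{\nu(z)}^2,
 \qquad\nu\in\mathcal M,
\]
where $\nu(z)\in\C^d$ is the barycenter. Then $\Psi(\mu_\eta)<0$. Since
$\abs{\nu(z)}^2\leq\nu(\abs z^2)$, the inequality $\Psi(\nu)<0$ implies
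\begin{equation}\label{eq:negative}
 \nu(v)<0,\qquad\nu(u)>0,\qquad\eps\,\nu(\abs z^2)\leq-\inf v.
\end{equation}
It therefore suffices to show that $\Psi$ has a minimizer, and that every
minimizer has $\dim_\C E\leq1$.

As $\ee^{-W}$ is bounded, dominated convergence and Fatou's lemma in
\eqref{eq:family} show that $\Psi$ is lower semicontinuous in $(a,S)$. By
\eqref{eq:negative}, there is a single cutoff $\chi\in C_c^1(\C^d)$ such that
$\nu(\chi)\geq\frac12$ whenever $\Psi(\nu)<0$. Gaussian integration by parts in
\eqref{eq:family} gives
\[
 \nu\bigl((z-a)\chi\bigr)
 =S^2\,\nu\bigl(\bar\partial\chi-\chi\,\bar\partial W\bigr),
 \qquad\bar\partial=(\partial_{\bar z_1},\dots,\partial_{\bar z_d}).
\]
The right-hand side and $\nu(z\chi)$ are bounded uniformly in $\nu$, so $a$
stays bounded on $\{\Psi<0\}$. Hence a minimizer $\nu$ exists.

Suppose that its subspace $E$ has $\dim_\C E\geq2$. The complex affine functions
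on $E$ form a space of dimension at least $3$, so one of them, $\ell\neq0$,
satisfies
\[
 \nu(\ell)=\nu(u\ell)=0.
\]
This function is not constant, and we normalize its Lipschitz constant to be
$1$. For $\tau=t\ee^{\ii\theta}$ with $t>0$ small, put
\[
 k_\tau:=\ee^{2\re(\tau\ell)-\abs{\tau\ell}^2},\qquad
 Z_\tau:=\nu(k_\tau),\qquad\nu_\tau:=Z_\tau^{-1}k_\tau\,\nu.
\]
Completing the square shows that $\nu_\tau\in\mathcal M$. In what follows,
implied constants may depend on everything except $t$ and $\theta$.

The function $y\mapsto\ee^{2\re y-\abs y^2}$ is bounded on $\C$, as are its
second derivatives. Thus $k_\tau=1+2\re(\tau\ell)+O(t^2\abs\ell^2)$, and the
choice of $\ell$ gives
\begin{equation}\label{eq:frozen}
 Z_\tau=1+O(t^2),\qquad\nu_\tau(u)-\nu(u)=O(t^2).
\end{equation}
The barycenter, in contrast, moves at first order. For some $c_0>0$, all
$\theta$ and all small $t$,
\begin{equation}\label{eq:moves}
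 \abs{\nu_\tau(z)-\nu(z)}\geq\re\bigl(\ee^{\ii\theta}\nu_\tau(\ell)\bigr)
 =2t\,\nu\bigl((\re(\ee^{\ii\theta}\ell))^2\bigr)+O(t^2)\geq c_0t,
\end{equation}
because $\nu$ has a positive density on $E$.

Write $\langle\,\cdot\,\rangle$ for the average over $\theta\in[0,2\pi]$. With
$y=t^2\abs\ell^2$, we have
$\langle k_\tau\rangle=\ee^{-y}\sum_{j\geq0}y^j/(j!)^2$, and so
\begin{equation}\label{eq:average}
 1-t^4\abs\ell^4\leq(1+y)\ee^{-y}\leq\langle k_\tau\rangle\leq1.
\end{equation}
Expanding the squares in $\Psi$ gives the identity
\[
 \Psi(\nu_\tau)-\Psi(\nu)=\nu_\tau(\Lambda)-\nu(\Lambda)
 +A\bigl(\nu_\tau(u)-\nu(u)\bigr)^2-\eps\abs{\nu_\tau(z)-\nu(z)}^2,
\]
where
\[
 \Lambda:=v+2A(\nu(u)-u_0)\,u+2\eps\abs z^2
 -2\eps\re\bigl(z\cdot\overline{\nu(z)}\bigr)+c_1
\]
and $c_1$ is any constant. We choose $c_1$ so that $\Lambda\geq0$. Note that
$\nu(\Lambda)<\infty$. By \eqref{eq:average},
\[
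 \bigl\langle Z_\tau\bigl(\nu_\tau(\Lambda)-\nu(\Lambda)\bigr)\bigr\rangle
 =\nu\bigl(\Lambda\langle k_\tau\rangle\bigr)
  -\nu(\Lambda)\,\nu\bigl(\langle k_\tau\rangle\bigr)
 \leq t^4\nu(\Lambda)\,\nu(\abs\ell^4).
\]
Together with \eqref{eq:frozen} and \eqref{eq:moves}, this yields
\[
 \bigl\langle Z_\tau\bigl(\Psi(\nu_\tau)-\Psi(\nu)\bigr)\bigr\rangle
 \leq-\eps c_0^2t^2+O(t^4)<0
\]
for small $t$, contradicting the minimality of $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p<\infty$ first. Take $W=p\varphi$, so that
$\norm{\,\cdot\,}_{p,\varphi}=\norm{\,\cdot\,}_{L^p(\mu)}$, and assume, as we
may, that $\mu(R^p)<\infty$. A complex needle of $\mu$ corresponds to the planar
potential
\[
 \widetilde\varphi(\zeta)=\varphi(a+\zeta b)+\abs\zeta^2/p,
\]
which has $N(\widetilde\varphi)\leq N(\varphi)$. If $\varphi$ is $N$-pinched
with the form $Q$, then $\widetilde\varphi$ is $N$-pinched with the form
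$(Q(b)+2/p)\abs\xi^2$. Lemma~\ref{lem:plane}, applied to
$\zeta\mapsto G(a+\zeta b)$, thus gives for each needle $\nu$ a point
$c_\nu\in\C^n$ with
\begin{equation}\label{eq:on-needle}
 \nu(\abs{G-c_\nu}^p)\leq B^p\nu(R^p).
\end{equation}
Here $B\geq1$ equals $C(p,\delta)N(\varphi)^{\alpha_p}$ in general, and
$C(\delta)N$ in the pinched case with $p\geq1$.

Let $X$ be one of the $2n$ real coordinates of $G$, and let $x_0$ be a median of
$X$ with respect to $\mu$. We claim that
\begin{equation}\label{eq:median}
 \mu\bigl((X-x_0)_+^p\bigr)\leq2^{p+2}B^p\mu(R^p).
\end{equation}
If not, monotone convergence provides $x_1>x_0$ and $T<\infty$ such that
\[
 v:=2^{p+2}B^pR^p-\min\{(X-x_1)_+^p,T\}
\]
has $\mu(v)<0$. Let $u=\chi(X)-\frac13$, where $\chi\colon\R\to[0,1]$ is
continuous, equals $1$ on $(-\infty,x_0]$, and vanishes on $[x_1,\infty)$. Then
$\mu(u)\geq\frac16$. By Lemma~\ref{lem:needle}, there is a needle $\nu$ with
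$\nu(v)<0$ and $\nu(\{X<x_1\})>\frac13$. Let $y$ be the coordinate of $c_\nu$
that corresponds to $X$. On $\{X<x_1\}$ we have $\abs{X-y}\geq(y-x_1)_+$, so
$(y-x_1)_+^p\leq3\nu(\abs{X-y}^p)$. Now \eqref{eq:on-needle} gives
\[
 \nu\bigl((X-x_1)_+^p\bigr)
 \leq2^p\bigl(\nu(\abs{X-y}^p)+(y-x_1)_+^p\bigr)\leq2^{p+2}B^p\nu(R^p).
\]
This contradicts $\nu(v)<0$, and \eqref{eq:median} follows.

The same argument applies to $-X$, so
$\norm{X-x_0}_{p,\varphi}\leq2^{1+3/p}B\norm R_{p,\varphi}$. If $c\in\C^n$ is
the point whose coordinates are these medians, then
\[
 \norm{G-c}_{p,\varphi}\leq C(p,n)B\norm R_{p,\varphi},
\]
with $C(p,n)=32n$ for $p\geq1$. Let $\lambda\in K$ be a point nearest to $c$.
Then $\abs{c-\lambda}\leq\abs{G-c}+R$ everywhere, and hence
$\abs{G-\lambda}\leq2\abs{G-c}+R$. Both assertions follow for $p<\infty$.

Finally, let $\varphi$ be $N$-pinched and suppose that
$M:=\sup R\ee^{-\varphi}<\infty$. The potentials $\varphi_p=(1+1/p)\varphi$ are
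$N$-pinched too. For each $1\leq p<\infty$ we therefore have a point
$\lambda_p\in K$ with
\[
 \norm{(G-\lambda_p)\ee^{-\varphi_p}}_{L^p(m)}
 \leq C(n,\delta)NM\Bigl(\int_{\C^d}\ee^{-\varphi}\dd m\Bigr)^{1/p}.
\]
Restricting the norm to the unit ball shows that the $\lambda_p$ are bounded, so
they converge to some $\lambda\in K$ along a sequence $p\to\infty$. Along this
sequence $(G-\lambda_p)\ee^{-\varphi_p}\to(G-\lambda)\ee^{-\varphi}$ uniformly
on every ball. Hence $\sup\abs{G-\lambda}\ee^{-\varphi}\leq C(n,\delta)NM$,
which is the case $p=\infty$.
\end{proof}

\subsection{Proof of the sharpness statement}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) Suppose that $K$ is not $\delta$-porous, and take $a$ and $b\neq0$ violating
\eqref{eq:porous}. For every $\zeta\in\C$,
\[
 \dist(a+\zeta b,K)\leq\bigl(\delta+(\abs\zeta-1)_+\bigr)\abs b
 \leq(\delta+\abs\zeta^2)\abs b.
\]
The map $G(z)=a+\sqrt\delta\,z_1b$ therefore satisfies, for all
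$\lambda\in\C^n$,
\[
 \norm{\dist(G,K)}_{p,\varphi}\leq\delta\abs b\,\norm{1+\abs{z_1}^2}_{p,\varphi},
 \qquad
 \norm{G-\lambda}_{p,\varphi}
 \geq\sqrt\delta\,\abs b\inf_{c\in\C}\norm{z_1-c}_{p,\varphi}.
\]
The infimum is positive, and $\norm{1+\abs{z_1}^2}_{p,\varphi}$ is finite
because a potential grows at least linearly. Thus
$\Cbest_p(\varphi,K)\geq c(p,\varphi)\delta^{-1/2}$ with $c(p,\varphi)>0$, which
is impossible for small $\delta$.

(b) The circle $\T$ is $\frac12$-porous, since $\abs{a+\zeta b}$ takes both of
the values $\abs a$ and $\abs a+\abs b$ on $\abs\zeta\leq1$. Let $H$ be the real
Hessian matrix of $\varphi$, which is positive definite, and let $N=N(\varphi)$.
Then $\varphi$ is $N$-pinched, with $Q(\xi)=(H[\xi]+H[\ii\xi])/(1+N^2)$. The
upper bounds thus follow from Theorem~\ref{thm:main}.

For the lower bounds, translate so that $\varphi$ is minimal at $0$. The
probability measure $\mu$ proportional to $\ee^{-p\varphi}\dd m$ is a centered
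Gaussian with covariance $(pH)^{-1}$. Let $J$ be the orthogonal matrix of
multiplication by $\ii$. For $\kappa>0$, the inequalities
$J^{\mathsf T}HJ\leq\kappa H$ and $H^{-1}\leq\kappa J^{\mathsf T}H^{-1}J$ are
equivalent. Hence $N^2$ is the maximum of $\mu(X^2)/\mu(Y^2)$ over nonzero
complex linear functionals $\ell=X+\ii Y$. Fix a maximizer; the same one works
for every $p$. Its components $X$ and $Y$ are uncorrelated, since otherwise
replacing $\ell$ by a suitable $\ee^{\ii\theta}\ell$ would increase the ratio.
They are therefore independent. Moreover,
$\norm X_{r,\varphi}=N\norm Y_{r,\varphi}$ for all finite $r$, and by passing to
the limit also for $r=\infty$.

For $1\leq r\leq\infty$, take $G=1+\ii\eps\ell$. Since $\varphi$ is even, the
triangle inequality gives
$\norm{G-\lambda}_{r,\varphi}\geq\eps\norm\ell_{r,\varphi}
\geq\eps\norm X_{r,\varphi}$ for every $\lambda$. On the other hand,
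$\abs{\abs G-1}\leq\eps\abs Y+\frac12\eps^2\abs\ell^2$. Letting $\eps\to0$, we
obtain $\Cbest_r(\varphi,\T)\geq N$.

For $p<1$, scale $\ell$ so that $\mu(Y^2)=1$ and $\mu(X^2)=N^2$. Fix an integer
$k$ with $(2k-1)p>1$, and let
\[
 S(\zeta)=c_k\int_0^\zeta\Bigl(\frac{\sin w}w\Bigr)^{2k}\dd w,
\]
where $c_k$ is chosen so that $S(x)\to\pm1$ as $x\to\pm\infty$. Integrating the
bound $\abs{\sin w/w}\leq C\ee^{\abs{\im w}}/(1+\abs{\re w})$ along the real
axis and then vertically, we get
\[
 \abs{S(x+\ii y)-\sgn x}\leq C_k\,\ee^{2k\abs y}(1+\abs x)^{1-2k}.
\]
The density of $X$ is at most $1/N$, so $G=S\circ\ell$ satisfies
$\mu(\abs{G-\sgn X}^p)\leq C_p/N$. It follows that
\[
 \mu\bigl(\abs{\abs G-1}^p\bigr)\leq\frac{C_p}N,\qquad
 \mu(\abs{G-\lambda}^p)\geq\frac12-\frac{C_p}N\quad\text{for all }\lambda.
\]
This gives $\Cbest_p(\varphi,\T)\geq(N/(4C_p))^{1/p}$ when $N\geq4C_p$. For
smaller $N$, the same bound follows by testing with $G=0$.

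(c) Every potential in the supremum has anisotropy at most $N(\varphi)$, so the
upper bound follows from Theorem~\ref{thm:main}. Conversely, fix $z_0\in\C^d$
and $\eta>0$, and choose $a$ so that $\psi=\varphi+\eta\abs{z-a}^2$ has
$\nabla\psi(z_0)=0$. The potentials
\[
 \psi_t(w):=t\bigl(\psi(z_0+t^{-1/2}w)-\psi(z_0)\bigr)
\]
satisfy $\Cbest_p(\psi_t,\T)=\Cbest_p(t\psi,\T)$ and
$\psi_t(w)\geq\eta\abs w^2$. As $t\to\infty$, they converge pointwise to
$\psi_\infty(w)=\frac12\nabla^2\varphi(z_0)[w]+\eta\abs w^2$. All the test
functions in (b) have exponential type. For each of them, dominated convergence
applies to both sides of \eqref{eq:main}, uniformly in $\lambda\in\T$. Thus
\[
 \liminf_{t\to\infty}\Cbest_p(t\psi,\T)\geq c_pN(\psi_\infty)^{\alpha_p},
\]
where $c_p>0$ depends only on $p$. By \eqref{eq:anisotropy}, the supremum of
$N(\psi_\infty)$ over $z_0$ and $\eta$ is $N(\varphi)$.
\end{proof}

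\subsection{Proof of the Gaussian coercivity and stability statements}

\begin{proof}[Proof of Corollary~\ref{cor:coercivity}]
Replacing a negative $c$ by $0$ decreases the right-hand side, so let $c\geq0$.
The set $K=\{\abs w=c\}$ is $\frac12$-porous, and
$\dist(G,K)=\abs{\abs G-c}$. The potential $\varphi=\abs z^2/p$ is $1$-pinched,
and $\norm{\,\cdot\,}_{p,\varphi}=\norm{\,\cdot\,}_{L^p(\gamma)}$. For every
$\lambda$, subharmonicity of $\abs{G-\lambda}^p$ gives
$\abs{G(0)-\lambda}\leq\norm{G-\lambda}_{L^p(\gamma)}$, and hence
\[
 \norm{G-G(0)}_{L^p(\gamma)}\leq2^{\alpha_p}\norm{G-\lambda}_{L^p(\gamma)}.
\]
Theorem~\ref{thm:main} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gabor}]
Let $F$ and $H$ be the Bargmann transforms of $f$ and $h$. Put $G=H/F$ and
$\varphi=\frac12\abs z^2-\log\abs F$. In the coordinates of \eqref{eq:bargmann},
\[
 \abs{V_g(h-\lambda f)}=\abs{G-\lambda}\ee^{-\varphi},\qquad
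 \abs{V_gh}-\abs{V_gf}=(\abs G-1)\ee^{-\varphi}.
\]
The function $\varphi$ is a quadratic potential, with
$\nabla^2\varphi[\xi]=\abs\xi^2-\re(\xi^{\mathsf T}A\xi)$. Since $A$ is
symmetric, $\max_{\abs\xi=1}\re(\xi^{\mathsf T}A\xi)=\norm A$, and so
$N(\varphi)=N_f$. Theorem~\ref{thm:sharp}(b) gives the upper bounds. Its test
functions $G$ have exponential type, so $GF$ lies in the Fock space and comes
from some $h\in L^2(\R^d)$. This gives the lower bounds.
\end{proof}

\section{Comments}\label{sec:comments}

\subsection{Comparison to \texorpdfstring{\cite{BR} and
\cite{Bertolini}}{earlier work}}

For the Gaussian weight, $p=2$ and a fixed dimension, the restriction to squares
in \eqref{eq:BR} can already be removed by rescaling \eqref{eq:bertolini}. What
Theorem~\ref{thm:main} adds to both results is the full range of exponents, the
independence of the dimension, the non-radial and non-Gaussian weights with a
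sharp rate, and the passage from the circle to all porous sets. It does not
cover the Hermite windows of \cite{Bertolini}, nor reference functions with
zeros, since Corollary~\ref{cor:gabor} is obtained by dividing by $F$.

The plan of passing through a weighted norm of the derivative, on discs of
radius about $1/\abs z$ in the Gaussian case, is taken from \cite{BR}; compare
\eqref{eq:derivative}. There the derivative is controlled by integration by
parts, which relies on the smoothness of $\abs{F^2}$. Lemma~\ref{lem:local}
replaces this step and never differentiates the modulus.

Theorem~\ref{thm:sharp}(c) is a statement about the family generated by
$\varphi$; we do not claim that $N(\varphi)<\infty$ is necessary for a single
weight. We also leave open whether the constant in \eqref{eq:main} stays bounded
as $p\to\infty$ without pinching, and whether it must depend on $n$.

\subsection{The rigidity viewpoint}

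When $K$ is a line, \eqref{eq:main} is an inequality for conjugate functions.
The proof of Corollary~\ref{cor:coercivity} with $K=\ii\R$ gives
\[
 \norm{G-G(0)}_{L^p(\gamma)}\leq C_p\norm{\re G}_{L^p(\gamma)}
\]
with a dimension-free constant, even for $p\leq1$. For area measure on the disc,
such bounds go back to Hardy and Littlewood \cite{HL}. When $K=\T$ and $p=2$,
the analogue of \eqref{eq:main} on a bounded, simply connected Lipschitz domain
in $\C$ follows from the rigidity theorem of Friesecke, James and M\"uller
\cite{FJM}, applied to a primitive of $G$.

Several of our planar tools are adaptations of classical ones. The choice of
$z_0$ in Lemma~\ref{lem:local} is the device used to prove Bloch's theorem and
sub-mean value inequalities with small exponents; see \cite{Pavlovic} for the
latter. The summation in Lemma~\ref{lem:convex} is a Poincar\'e inequality
weighted by the distance to the boundary, of the kind proved by Boas and Straube
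\cite{BoasStraube}. For $d=1$, condition \eqref{eq:anisotropy} says that
$\nabla\varphi$ has bounded distortion, and convex functions with
quasiconformal gradient were studied by Kovalev and Maldonado \cite{KM}.

\subsection{Localization and Klartag's work}

Integration in polar coordinates does not reduce
Corollary~\ref{cor:coercivity} to one variable with a uniform constant. It
produces the weight $\abs\zeta^{2d-2}\ee^{-\abs\zeta^2}$, for which
$G(\zeta)=\zeta$ forces a constant of order at least $\sqrt d$. Complex needles
avoid this loss because they carry no Jacobian factor.

For the measure $\gamma$, Klartag \cite[Theorem~3.3]{Klartag} constructed a
decomposition into Gaussians on complex lines centered on a regular fiber of a
given holomorphic function. That result could replace Lemma~\ref{lem:needle} in
the proof of Corollary~\ref{cor:coercivity}. For general weights we keep track
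of a median instead of a center. The statement of Lemma~\ref{lem:needle} is
modeled on the localization lemma of Lov\'asz and Simonovits \cite{LS}, and the
idea of finding needles as extremizers is due to Fradelizi and Gu\'edon
\cite{FG}. The perturbation $\nu\mapsto\nu_\tau$ is a single step of Eldan's
process \cite{Eldan}, taken in a direction that keeps one integral fixed to
first order. It changes the Hessian of the potential only by a nonnegative
Hermitian form, which is why \eqref{eq:anisotropy} passes to the needles.

\end{document}
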